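# The Common Fragment of Safe Belief and Strict Plausibility

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In an epistemic plausibility model, each agent orders the states that she considers possible. She believes $\varphi$ conditional on $\alpha$ if her most plausible $\alpha$-states satisfy $\varphi$. The same order supports two ordinary modalities. Safe belief, $B^+$, looks at the states that are at least as plausible as the current one. The strict modality, $[>]$, looks at those that are more plausible [3, 4].

In his search for a structural bisimulation for conditional belief, Demey [8] offers two solutions. Under suitable constraints on the models, conditional belief can be defined from knowledge and $[>]$, and also from knowledge and $B^+$. The second definition goes back to Boutilier [6]. Each solution, however, passes to a language that says more than conditional belief does. Later work has given bisimulations for conditional belief itself, together with further separation results; see Andersen, Bolander, van Ditmarsch and Jensen [1] and Baltag and Cinà [2].

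This paper asks what the two solutions have in common: *which properties can be expressed in both languages?* As far as we know, the question has not been raised before. We answer it, for any finite set of agents, on each of the four classes given by Demey's two constraints.

| Models | Common fragment |
|---|---|
| uniform and locally connected | knowledge and conditional belief |
| uniform | knowledge and two new operators, one binary and one ternary |
| locally connected, or unconstrained | knowledge alone |

The first line is a joint converse to Demey's two definability theorems. It singles out conditional belief, on the models most often used in belief revision, without mentioning conditionals or minimal states.

Section 2 fixes the notation and settles the non-uniform cases. Section 3 reduces the uniform cases to questions about a single finite preorder. Section 4 answers these questions. It also shows that, among classes of orders containing the total ones, the first line of the table holds exactly when all orders are ranked. Section 5 gives a test for whether a given formula can be expressed by knowledge and conditional belief over uniform and locally connected models. This problem is PSPACE-complete for two or more agents, and coNP-complete for one.

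The results belong to the study of modal fragments generated by definable connectives, surveyed in [5]. Several of our tools are familiar. Models glued together from one-agent pieces are standard for fusions of modal logics [10], and Subsection 4.2 adapts the usual construction of universal models [7]. The observation that conditional belief sees only the most plausible state of each kind is central to [1].

## 2 Epistemic plausibility models

We fix a finite non-empty set $G$ of agents and follow the definitions of [8].

**Definition 1.** A *model* is a structure $\mathbb M=\langle W,\{\sim_i\},\{\le_{i,w}\},V\rangle$. Here $W\neq\emptyset$, each $\sim_i$ ($i\in G$) is an equivalence relation, $V$ is a valuation, and each $\le_{i,w}$ ($w\in W$) is a preorder whose strict part $<_{i,w}$ is well-founded. Lower states are more plausible. The model is *uniform* if $w\sim_i v$ implies ${\le_{i,w}}={\le_{i,v}}$. It is *locally connected* if $w\sim_i v$ implies $w\le_{i,w}v$ or $v\le_{i,w}w$.

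**Definition 2.** At a state $w$,

- $K_i\varphi$ holds iff $\varphi$ holds at all $v\sim_i w$;
- $B_i^\alpha\varphi$ holds iff $\varphi$ holds at all $\le_{i,w}$-minimal elements of $\{v\sim_i w\mid v\models\alpha\}$;
- $B_i^+\varphi$ holds iff $\varphi$ holds at all $v\sim_i w$ with $v\le_{i,w}w$;
- $[>_i]\varphi$ holds iff $\varphi$ holds at all $v\sim_i w$ with $v<_{i,w}w$.

Languages are named by their operators, with $B^c$ for conditional belief. Inside formulas we write $\Box$ for $B^+$ and $\blacksquare$ for $[>]$, and often drop the agent. The duals of $K,\Box,\blacksquare$ are $\hat K,\Diamond,\blacklozenge$. We abbreviate $\alpha\wedge\blacksquare\neg\alpha$ by $\min\alpha$.

**Definition 3.** A formula is *common* over a class of models if, over that class, it is equivalent both to a formula of $\mathcal L(K,B^+)$ and to a formula of $\mathcal L(K,[>])$. We say that *the common fragment is $\mathcal L$* if the common formulas are, up to equivalence, exactly those of $\mathcal L$.

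Without uniformity, the two languages share only what they were given.

**Theorem 4.** Over all models, and also over the locally connected models, the common fragment is $\mathcal L(K)$.

*Proof.* Let $\varphi\in\mathcal L(K,B^+)$ be equivalent to $\psi\in\mathcal L(K,[>])$. Obtain $\varphi^K$ from $\varphi$ by replacing each $B_i^+$ with $K_i$. Given $\mathbb M$, form $\mathbb M'$ by replacing each $\le_{i,w}$ with the total preorder whose lower level is $\{v\mid v<_{i,w}w\}$ and whose upper level contains all other states. Then $\mathbb M'$ is locally connected, $[>_i]$ has the same meaning in both models, and $B_i^+$ means $K_i$ in $\mathbb M'$. Hence
$$\llbracket\varphi\rrbracket^{\mathbb M}=\llbracket\psi\rrbracket^{\mathbb M}=\llbracket\psi\rrbracket^{\mathbb M'}=\llbracket\varphi\rrbracket^{\mathbb M'}=\llbracket\varphi^K\rrbracket^{\mathbb M'}=\llbracket\varphi^K\rrbracket^{\mathbb M}.\qquad\square$$

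From now on all models are uniform. An *$i$-cell* is a $\sim_i$-class with its preorder, written $\le$. Local connectedness now says that every cell is totally preordered. States $u,v$ are *tied* if $u\le v\le u$. We will constantly use that tied states have the same strict predecessors, and that every $\alpha$-state lies weakly above a minimal one. These observations also give the following known equivalences (cf. [8, Theorem 22] and [6]).

**Fact 5.** Over uniform models, $B^\alpha\varphi$ is equivalent to $K(\min\alpha\to\varphi)$ and to $K(\alpha\to\Diamond(\alpha\wedge\Box(\alpha\to\varphi)))$. So every formula of $\mathcal L(K,B^c)$ is common.

## 3 From one agent to many

This section can be read in two ways: with arbitrary cells throughout, or with total cells throughout. We use only the finitely many atoms of the formulas under discussion.

The letter $\mathcal L$ ranges over languages with the Boolean connectives and finitely many operators. Each operator has a copy for every agent and is defined by a one-agent formula of $\mathcal L(K,B^+,[>])$. The *$d$-type* of a state is the set of $\mathcal L$-formulas of modal depth at most $d$ that it satisfies. There are finitely many $d$-types, and each is defined by a formula of depth at most $d$.

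**Definition 6.** Let $X$ be a finite set of *colours*. A *coloured cell* is a finite preorder $Q$ with a distinguished *root* and a map $Q\to X$. We view it as a pointed one-agent model whose atoms are the colours. We write $Q\equiv^{\mathcal L}_nQ'$ if the roots have the same $n$-type. We write $Q\approx_nQ'$ if $Q$ and $Q'$ are joined by a finite chain of coloured cells in which each step preserves the $n$-type of the root in $\mathcal L(K,B^+)$ or in $\mathcal L(K,[>])$.

Most steps in our chains will be of the following kind.

**Fact 7.** Let $\mathcal L$ be $\mathcal L(K,B^+)$ or $\mathcal L(K,[>])$, and let $u\le u'$ be distinct states of a coloured cell with the same $n$-type. Deleting $u'$ changes the $n$-type of no remaining state.

*Proof.* Use induction on formulas. Whenever $u'$ witnesses a diamond, so does $u$. $\square$

We next need models in which one cell can be changed without disturbing the others.

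**Definition 8.** Consider the bipartite graph that joins each state to its cells, counting cells of different agents as different. A model is a *tree* if this graph is a tree and all cells are finite. The *distance* between two states is the number of cells on the path between them.

The *$i$-branch* at $v$ consists of $v$ and everything reached through its $i$-cell. The *$i$-rest* at $v$ consists of $v$ and its other branches.

Given an $i$-rest $R_c$ for every colour $c$, the tree $Q[R]$ has $Q$ as an $i$-cell, with a copy of $R_c$ attached at each state of colour $c$. The valuation is taken from the rests.

**Fact 9.**

1. Every satisfiable formula of $\mathcal L(K,B^+,[>])$ is satisfiable in a tree.
2. Let $v$ and $v'$ be states of trees with the same $d$-type in $\mathcal L$. If the $i$-branch at $v$ is replaced by a copy of the $i$-branch at $v'$, then every state of the new tree has the $d$-type of its original.
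3. If $Q\equiv^{\mathcal L}_nQ'$, then each state of the rest attached at the root has the same $n$-type in $Q[R]$ and in $Q'[R]$.

*Proof.* 1. Let the formula have depth $d$ and hold at $w$, and consider $d$-types. For each class $Y$ of tied states in a cell, define a finite set $A(Y)$ as follows. It contains one state of each type occurring in $Y$. For each type $t$ occurring strictly below $Y$, it also includes $A(Y')$, where $Y'$ is the class of a minimal $t$-state strictly below $Y$. The recursion ends, because fewer types occur strictly below $Y'$ than strictly below $Y$.

For a state $v$ of the cell, take $v$ together with the sets $A(Y)$ for the class of $v$ and for the classes of one state of each type. This finite subcell contains witnesses for all formulas $\hat K\chi$, $\Diamond\chi$, $\blacklozenge\chi$ of depth at most $d$ that hold at its members.

Now start with a copy of $w$. Whenever a copy of a state $v$ has no $i$-cell yet, attach a fresh copy of the subcell chosen for $v$ and $i$. In the resulting tree, induction on formulas shows that copies have the $d$-types of their originals.

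2. Use induction on formulas. Every cell of the new tree is a copy of an old cell, and the two originals of the junction state agree.

3. For every formula $\chi$, colour $c$ and state $u$ of $R_c$, we find a one-agent formula $\chi_{c,u}$ of no greater depth with the following property. For every $Q$ and every $v\in Q$ of colour $c$, the copy of $u$ attached at $v$ satisfies $\chi$ iff $Q,v\models\chi_{c,u}$.

Atoms and Boolean connectives are immediate. If an operator is evaluated in a cell of $R_c$, its value is a Boolean function of the values of its arguments at the finitely many states of that cell. Otherwise it is evaluated in $Q$. We then keep the operator and replace each argument $\theta$ by $\bigvee_{c'}(c'\wedge\theta_{c',o(c')})$, where $o(c')$ is the state at which $R_{c'}$ is attached. $\square$

**Definition 10.** Let $\leadsto$ be a symmetric relation between coloured cells that preserves the colour of the root. A *$\leadsto$-move* passes from $(Q[R],w)$ to $(Q'[R],w)$, where $Q\leadsto Q'$ and $w$ lies in the rest attached at the root.

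A *$d$-remote move* on a pointed tree $(T,w)$ replaces the $i$-branch at a state $v$, keeping the $i$-rest at $v$. Here $w$ must lie in that rest, at distance at least $d$ from $v$.

A $d$-remote move preserves all formulas of depth at most $d$ at $w$, since these do not reach the changed cells. The next theorem lifts chains of cells to chains of trees.

**Theorem 11.** Suppose that for every finite $X$ there is a $k(X)$ such that any two $X$-coloured cells with $Q\equiv^{\mathcal L}_{k(X)}Q'$ are joined by a $\leadsto$-chain. Then every $\varphi\in\mathcal L(K,B^+,[>])$ that is invariant under $\leadsto$-moves is equivalent to a formula of $\mathcal L$. If $k(X)=1$ for all $X$, that formula can be taken to have depth at most that of $\varphi$.

*Proof.* All types are taken in $\mathcal L$. Put $m(0)=0$ and $m(d+1)=m(d)+k(X_d)$, where $X_d$ is the set of $m(d)$-types realized in trees.

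**Claim.** Let the trees $T,T'$ have the same $i$-rest at $v$, and let $v$ have the same $m(d)$-type in both. Let $w$ lie in this rest, at distance $e$ from $v$. Then $(T,w)$ and $(T',w)$ are joined by finitely many $\leadsto$-moves and $(d+e)$-remote moves.

For $d=0$, one remote move suffices. For $d+1$, let $Q$ and $Q'$ be the $i$-cells of $v$ in the two trees, rooted at $v$ and coloured by $m(d)$-types. Substituting defining formulas for colours shows that $Q\equiv^{\mathcal L}_{k(X_d)}Q'$. For each $c\in X_d$ choose a pointed tree of type $c$, taking $(T,v)$ for the colour of $v$. Let $R_c$ be the $i$-rest at its point.

Go through the finitely many pairs $(u,j)$ with $u\in Q\setminus\{v\}$ and $j\ne i$. Replace the $j$-branch at $u$ by the $j$-branch of $R_c$, where $c$ is the colour of $u$. By Fact 9.2, this changes the $m(d)$-type of no surviving state. Moreover, $w$ lies in the $j$-rest at $u$, at distance $e+1$ from $u$. By the induction hypothesis, each replacement is therefore a composition of $\leadsto$-moves and $(d+e+1)$-remote moves.

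These replacements turn $T$ into $Q[R]$. In the same way we turn $T'$ into $Q'[R]$. A $\leadsto$-chain from $Q$ to $Q'$ links the two, and all moves are reversible. This proves the claim.

Now let $d$ be the depth of $\varphi$, and let $(T,w)$ and $(T',w')$ have the same $m(d)$-type. Replace the branches at $w$ by those at $w'$, one agent at a time. By Fact 9.2, the claim applies to each step, with $e=0$. So the two pointed trees agree on $\varphi$. On trees, then, $\varphi$ is equivalent to a disjunction of $m(d)$-types. By Fact 9.1, the equivalence holds on all models. $\square$

**Theorem 12.** Suppose that for all $n$ and $X$ there is a $k$ such that $\equiv^{\mathcal L}_k$ implies $\approx_n$ on $X$-coloured cells. If $\varphi\in\mathcal L(K,B^+)$ and $\psi\in\mathcal L(K,[>])$ are equivalent, then they are equivalent to a formula of $\mathcal L$. If $k=1$ always works, its depth need not exceed the smaller of their depths.

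*Proof.* Let $n$ bound both depths, and let $\leadsto$ consist of the single steps in the definition of $\approx_n$. By Fact 9.3, a $\leadsto$-move preserves $\varphi$ or $\psi$, and hence both. Apply Theorem 11 to the shallower formula. $\square$

## 4 The common fragment

### 4.1 Assuming connectedness

The *profile* of a total coloured cell consists of the colour of the root, the set of colours that occur, and the preorder that compares these colours by their most plausible occurrences. It is described by the formulas $c$, $\hat Kc$ and $\neg B^{c\vee c'}\neg c$, all of depth at most 1.

**Theorem 13.** Over uniform and locally connected models, the common fragment is $\mathcal L(K,B^c)$. If $\varphi\in\mathcal L(K,B^+)$ and $\psi\in\mathcal L(K,[>])$ are equivalent over these models, they have an equivalent in $\mathcal L(K,B^c)$ whose depth is at most the smaller of theirs.

*Proof.* By Fact 5 and Theorem 12, it suffices to show that total cells with the same profile are $\approx_n$-related, through total cells, for every $n$.

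By Fact 7 we may merge tied states of the same colour. A cell is then a sequence $S_1,\dots,S_r$ of non-empty sets of colours, its levels, with one occurrence marked as the root. Two operations preserve its $\approx_n$-class.

(a) *Replacing a level by two consecutive copies of it, or conversely.* Relating each state to its copies gives a bisimulation for $K$ and $B^+$. The root may be placed in either copy.

(b) *Given $c\in S_j$ with $j<r$, adding $c$ to $S_{j+1}$, or moving the root between the occurrences of $c$ in $S_j$ and $S_{j+1}$.* Use (a) to replace $S_j$ by $n+1$ copies, and consider the cell in which the next level contains $c$. Number the copies $1,\dots,n+1$, and give the next level the number $n+2$.

We claim that, for $e\le n$, states of the same colour in levels $e+1,\dots,n+2$ have the same $e$-type in $\mathcal L(K,[>])$. This is trivial for $e=0$. For the step to $e+1$, take two such states in levels numbered at least $e+2$. Everything up to and including level $e+1$ lies strictly below both. Their other strict predecessors lie in later copies of $S_j$, and so contribute no further $e$-types. Hence the two states have the same $(e+1)$-type.

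In particular, the occurrences of $c$ in levels $n+1$ and $n+2$ have the same $n$-type. So the root can move between them, and by Fact 7 the upper one can be deleted or inserted. We then remove the extra copies by (a).

Now use (b) to replace every $S_j$ by $S_1\cup\dots\cup S_j$, and to move the root down to the first level containing its colour. Remove repeated levels by (a). The result depends only on the profile. $\square$

We make two remarks about this theorem.

First, it cannot be obtained by comparing Demey's two structural bisimulations. A bisimulation for $K$ and $[>]$ preserves the ordinal rank of a state in each cell. On total cells, it is therefore also a bisimulation for $B^+$. So *every* formula of $\mathcal L(K,B^+)$ is invariant under both kinds of bisimulation. What the proof uses is that a single formula of $\mathcal L(K,[>])$ can count only boundedly many levels.

Second, equivalence cannot be weakened to implication. The valid formula $\blacklozenge p\to\Diamond p$ has no interpolant in $\mathcal L(K,B^c)$. Indeed, take a three-element chain with $p$ true only in the middle. The top satisfies $\blacklozenge p$ and the bottom refutes $\Diamond p$, but the two agree on $\mathcal L(K,B^c)$.

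### 4.2 Dropping connectedness

On arbitrary uniform models, the two languages share more. We will show that two operators account for all of it.

**Definition 14.** For each agent, put
$$\begin{aligned}
N(\alpha,\beta)&:=\alpha\wedge\Diamond(\alpha\wedge\blacksquare\neg\beta),\\
F(\alpha,\beta,\gamma)&:=\Diamond(\alpha\wedge\blacksquare\neg\gamma)\wedge\Diamond(\min\beta\wedge\blacksquare\neg\alpha\wedge\blacklozenge\gamma).
\end{aligned}$$

Thus $N(\alpha,\beta)$ holds at $w$ iff $\alpha$ holds at $w$ and some minimal $\alpha$-state $v\le w$ has no $\beta$-state strictly below it. The operator $F$ describes a *fork*: two states below $w$ whose descriptions force them to be incomparable.

**Fact 15.** Every formula of $\mathcal L(K,N,F)$ is common over uniform models.

*Proof.* We first eliminate $\Diamond$. The witness for $N$ is either strictly below the current state or tied with it. So $N(\alpha,\beta)$ is equivalent to $\alpha\wedge(\blacksquare\neg\beta\vee\blacklozenge(\alpha\wedge\blacksquare\neg\beta))$.

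Let $u,v\le w$ be the two witnesses for $F$. We cannot have $v\le u$, since $v\models\blacklozenge\gamma$ and $u\models\blacksquare\neg\gamma$. We cannot have $u<v$, since $v\models\blacksquare\neg\alpha$. So $u$ and $v$ are incomparable, and neither is tied with $w$. Both occurrences of $\Diamond$ can therefore be replaced by $\blacklozenge$.

To eliminate the strict modality instead, use
$$\begin{aligned}
\Diamond(\alpha\wedge\blacksquare\neg\beta)&\leftrightarrow\Diamond\big(\alpha\wedge\Box(\beta\to\Diamond\alpha)\big),\\
\Diamond(\min\beta\wedge\blacksquare\neg\alpha\wedge\blacklozenge\gamma)&\leftrightarrow\Diamond\big(\beta\wedge\Box(\alpha\to\Diamond\beta)\wedge\Box(\beta\to\Diamond(\gamma\wedge\Box\neg\beta))\big).
\end{aligned}$$
In each line, a witness for the left side is a witness for the right. Given a witness for the right, any minimal $\alpha$-state (respectively, minimal $\beta$-state) weakly below it is a witness for the left. $\square$

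The operator $N$ already shows how far Theorem 13 extends. A preorder is *ranked* if $a<b$ implies that $a<e$ or $e<b$, for every $e$. This is the condition behind rational monotony [11].

**Theorem 16.** Let $\mathcal C$ be a class of well-founded preorders containing all the total ones. Over the uniform models whose cells lie in $\mathcal C$, the common fragment is $\mathcal L(K,B^c)$ iff every member of $\mathcal C$ is ranked.

*Proof.* Suppose that all members are ranked, and let $\psi\in\mathcal L(K,[>])$ be common. By Theorem 13, it is equivalent on models with total cells to some $\chi\in\mathcal L(K,B^c)$. In a ranked cell, the relation "not $v<u$" between $u$ and $v$ is a total preorder with the same strict part. Both $\psi$ and $\chi$ depend only on strict parts, so they are equivalent over the whole class.

Conversely, suppose that some member has $a<b$, $a\not<e$ and $e\not<b$. Then $e\not\le b$. Make this preorder the only cell of every agent. Let $p$ hold exactly at $b$ and $e$, let $q$ hold exactly at $a$, and let all other atoms be false. Then $b$ and $e$ agree on $\mathcal L(K,B^c)$, since they have the same atoms and the same cells. But $N(p,q)$ holds at $e$ and fails at $b$. $\square$

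**Theorem 17.** Over uniform models, the common fragment is $\mathcal L(K,N,F)$.

*Proof.* By Fact 15, it remains to verify the hypothesis of Theorem 12. Fix $X$ and $n$. We assign to every coloured cell one of finitely many normal forms. We then show that a cell is $\approx_n$-related to its normal form, and that finitely many formulas of $\mathcal L(K,N,F)$ determine that form.

*Nodes.* Inductively, a *node* is a pair $x=(c,D)$, where $c$ is a colour and $D=D_x$ is a finite closed set of nodes. Here *closed* means that $y\in D$ implies $D_y\subseteq D$. A closed set is a coloured partial order, with $y<x$ iff $y\in D_x$. The *local type* of $x$ is the set of $\mathcal L(B^+)$-formulas of depth at most $n$ that hold at $x$ in $D_x\cup\{x\}$.

Call a non-empty closed set *capped* if all its maximal nodes $x$ have the same $D_x$. Every other closed set, including $\emptyset$, is a *base*. Starting from a closed set $D$, remove the maximal nodes as long as the set is capped. This gives a decomposition
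$$D=b(D)\oplus L_1\oplus\dots\oplus L_r\qquad(r\ge0).$$
Here $b(D)$ is a base, the *layers* $L_j$ are non-empty antichains, and each summand lies entirely below the next. The union of the layers is the *stack* of $D$.

A closed subset of $D$ that meets the stack has the form $b(D)\oplus L_1\oplus\dots\oplus L_{j-1}\oplus L'$, with $\emptyset\ne L'\subseteq L_j$. Consequently:

(†) $b(D)$ is the largest base contained in $D$, and $b(D')=b(D)$ for every closed $D'$ with $b(D)\subseteq D'\subseteq D$.

A colour $c$ is *old* over a base $E$ if $(c,E)$ has the same local type as some node of $E$. In that case we fix such a node $y(c,E)$. Otherwise $c$ is *new* over $E$. Define a set $\Omega$ of nodes recursively:
$$(c,D)\in\Omega\iff D\subseteq\Omega,\ c\text{ is new over }b(D),\text{ and }c\text{ does not occur in the stack of }D.$$
It follows that the nodes in the stack of any closed $D\subseteq\Omega$ have distinct colours, all new over $b(D)$.

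**Claim 1.** $\Omega$ is finite.

Let $h(D)$ be the number of local types in $D$. For $y\in\Omega$, the set $D_y\cup\{y\}$ contains a node $(c,b(D_y))$ with $c$ new. Hence $h(D_y\cup\{y\})>h(b(D_y))$.

Assign to $x\in\Omega$ the pair consisting of $h(b(D_x))$ and the number of layers of $D_x$. If $y\in b(D_x)$, then $y$ has a smaller first coordinate than $x$. If $y$ lies in the stack of $D_x$, it has the same first coordinate and a smaller second one. The coordinates are bounded by the number of local types and by $|X|$. So chains in $\Omega$ have bounded length, and there are only finitely many nodes of bounded height. This proves Claim 1.

*Normal forms.* Let $Q$ be a coloured cell. By recursion along $<$, let $D(w)$ be the set of nodes born at states $v<w$. If $w$ has colour $c$ and $(c,D(w))\in\Omega$, we say that this node is *born at* $w$. Otherwise $w$ is *barren*. Each $D(w)$ is closed, and so is the set $\Omega(Q)$ of all nodes born in $Q$.

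For a state $w$ of colour $c$, put $E=b(D(w))$ and define $x(w)\in\Omega(Q)$ as follows:

- if $c$ is old over $E$, then $x(w)=y(c,E)$;
- if $c$ occurs in the stack of $D(w)$, then $x(w)$ is the node of that colour in the stack;
- otherwise, $x(w)$ is the node born at $w$.

If $w_0$ is the root of $Q$, the *normal form* of $Q$ is $\Omega(Q)$ with root $x(w_0)$.

**Claim 2.** Every coloured cell is $\approx_n$-related to its normal form.

Changing $\le$ while keeping $<$ preserves both $\mathcal L(K,[>])$ and the normal form. So we may assume that no distinct states are tied. We use induction on the number of barren states. If there are none, sending each state to the node born there is a bisimulation for $K$ and $[>]$ onto the normal form.

Otherwise, take a minimal barren state $w$, of colour $c$, and write $D(w)=E\oplus L_1\oplus\dots\oplus L_r$. Add a fresh copy of $D(w)$, placed below $w$ and below all states above $w$. Remove the pairs $v<w$ for the original states $v$, keeping all other pairs. The result is again a partial order.

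Relate each original state to itself, and each former predecessor of $w$ to the copy of the node born at it. This is a bisimulation for $K$ and $[>]$ between the two cells. The sets $D(v)$ of the original states are unchanged, and each copied node is born at its own copy. So the normal form and the barren states are unchanged too.

We now work in the fresh copy and put $L_{r+1}=\{w\}$. The following operations, and their inverses, preserve the $\approx_n$-class.

(i) *If $u\in L_j$ and $u'\in L_{j+1}$ both have colour $c$, delete $u'$, moving the root to $u$ if it was at $u'$.* The states of $L_j$ have the same strict predecessors and successors, so we can tie them without changing $<$. The states weakly below $u'$ are then $u'$ itself and the states weakly below $u$. Hence $u$ and $u'$ agree on $\mathcal L(K,B^+)$. Apply Fact 7, and untie $L_j$.

(ii) *If $c$ is old over $E$ and $u'\in L_1$ has colour $c$, delete $u'$, moving the root to $y(c,E)$ if it was at $u'$.* These two states have the same local type and lie in the same cell. So they have the same $n$-type in $\mathcal L(K,B^+)$, and Fact 7 applies.

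Since $w$ is barren, either $c$ occurs in some $L_j$ with $j\le r$, or $c$ is old over $E$. Use the inverse operations to insert a state of colour $c$ in each of $L_{j+1},\dots,L_r$ in the first case, and in each of $L_1,\dots,L_r$ in the second. Then delete $w$ and the inserted states, from the top down.

The net effect is to delete $w$. If $w$ was the root, the root is now the copy of $x(w)$. Since nothing was born at $w$, the normal form is the same, and there is one barren state fewer. This proves Claim 2.

It remains to describe normal forms in $\mathcal L(K,N,F)$. The role of $N$ is to select among minimal states.

**Claim 3.** Let $\gamma\in\mathcal L(K,N,F)$, and let $\delta$ be a conjunction of formulas $\blacklozenge\beta$ and $\neg\blacklozenge\beta$ with $\beta\in\mathcal L(K,N,F)$. There is an $\alpha\in\mathcal L(K,N,F)$ such that
$$\gamma\wedge\Box(\min\gamma\to\delta)\ \models\ \alpha\ \models\ \gamma\wedge\Diamond(\min\gamma\wedge\delta).\tag{$*$}$$
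For any such $\alpha$, the formula $\min\alpha$ is equivalent to $\min\gamma\wedge\delta$.

We prove the last statement first. Tied states agree on $\delta$. So a state satisfying $\min\gamma\wedge\delta$ satisfies $\alpha$, and it is minimal because $\alpha\models\gamma$. Conversely, a minimal $\alpha$-state satisfies $\gamma$ and lies weakly above such a state, and is therefore tied with it.

For existence, start with $\alpha=\gamma$ for the empty conjunction. To add a conjunct $\neg\blacklozenge\beta$, pass to $N(\alpha,\beta)$. To add $\blacklozenge\beta$, pass to $\alpha\wedge\neg N(\alpha,\beta)$. The new formula says that $\alpha$ holds and that some (respectively, every) minimal $\alpha$-state weakly below satisfies the new conjunct. Since $\min\alpha$ is $\min\gamma\wedge\delta$, this preserves $(*)$, and Claim 3 follows.

**Claim 4.** For all bases $E\subseteq\Omega$ and nodes $x\in\Omega$, there are $\beta_E,\alpha_x\in\mathcal L(K,N,F)$ such that, in every coloured cell,
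$$w\models\beta_E\iff E\subseteq D(w),\qquad w\models\min\alpha_x\iff x\text{ is born at }w.$$

Note that $\blacklozenge\alpha_x$ then expresses $x\in D(w)$. We use induction on $s$, treating first the bases with $|E|=s$ and then the nodes with $|D_x|=s$.

Put $\beta_\emptyset=\top$. For a non-empty base $E$, let $\beta_E$ be the conjunction of all $F(\alpha_y,\alpha_{y'},\alpha_z)$, where $y,y'$ are maximal in $E$ and $z\in D_{y'}\setminus D_y$. Such a conjunct implies $y,y'\in D(w)$, because the witnesses for $F$ lie strictly below $w$. Conversely, states at which $y$ and $y'$ are born serve as witnesses, since $z\notin D_y$, $z\in D_{y'}$ and $y\notin D_{y'}$. As $E$ is not capped, every maximal node occurs in such a pair. So $\beta_E$ is as required.

Now let $x=(c,D)\in\Omega$ and $E=b(D)$. Write $\gamma_{c'}$ for $c'\wedge\beta_E$. We need the following observation.

(‡) If $b(D(w))=E$, the colour $c'$ is new over $E$, and $v\le w$ is a minimal $\gamma_{c'}$-state, then $(c',D(v))$ is born at $v$. If moreover $v<w$, this node lies in the stack of $D(w)$.

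Indeed, $E\subseteq D(v)\subseteq D(w)$, so $b(D(v))=E$ by (†). A node of colour $c'$ in the stack of $D(v)$ would be born at a $\gamma_{c'}$-state strictly below $v$. So there is no such node, and $(c',D(v))\in\Omega$. This node is not in $E$, because $E\subseteq D(v)$. That proves (‡).

Put
$$\delta_x:=\bigwedge_{y\in D}\blacklozenge\alpha_y\ \wedge\bigwedge_{y\in\Omega\setminus D,\ D_y\subsetneq D}\neg\blacklozenge\alpha_y\ \wedge\bigwedge_{(c',D)\in\Omega}\neg\blacklozenge\gamma_{c'}.$$
We show that $w\models\delta_x$ iff $D(w)=D$. If $\delta_x$ holds, then $D\subseteq D(w)$. A minimal $y\in D(w)\setminus D$ would have $D_y\subseteq D$. The second conjunction excludes proper inclusion, and the third excludes equality.

Conversely, let $D(w)=D$. The first two conjunctions clearly hold. If $w\models\blacklozenge\gamma_{c'}$ with $(c',D)\in\Omega$, then (‡) puts $c'$ in the stack of $D$, contrary to the definition of $\Omega$.

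So $x$ is born exactly where $c\wedge\delta_x$ holds. This formula is equivalent to $\min\gamma_c\wedge\delta_x$, because $\delta_x$ implies both $\beta_E$ and $\neg\blacklozenge\gamma_c$. Obtain $\alpha_x$ by applying Claim 3 to $\gamma_c$ and $\delta_x$. This proves Claim 4.

Finally, consider a cell $Q$ whose root $w$ has colour $c$. The formulas $\hat K\alpha_x$ determine $\Omega(Q)$. By (†), the formulas $\beta_{E'}$ determine $E=b(D(w))$. If $c$ is old over $E$, this determines $x(w)$.

Suppose that $c$ is new over $E$. By (‡), a node is born at every minimal $\gamma_c$-state $v\le w$. This node is always $x(w)$: it lies in the stack of $D(w)$ if $v<w$, and it is born at $w$ if $v$ and $w$ are tied. By $(*)$, it follows that $x(w)$ is the unique $x\in\Omega$ with $b(D_x)=E$ and $w\models\alpha_x$.

Let $k$ bound the depths of these formulas, which are finite in number by Claim 1. Cells whose roots have the same $k$-type have the same normal form, and so they are $\approx_n$-related by Claim 2. $\square$

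Neither operator can be dropped. On total cells $F$ is always false, so $K$ and $F$ do not even define plain belief. For the other direction, take states $o<a$ and $o<e<b$, and a state $w$ above all four. Give $o$ and $w$ the same colour, and give $a,b,e$ colours of their own. Since $o$ is the least state, induction shows that $o$ and $w$ agree on $\mathcal L(K,N)$. But $F(a,b,e)$ holds at $w$ and fails at $o$.

Theorem 17 also has a reading that does not mention $[>]$. Suppose that the truth of $\varphi\in\mathcal L(K,B^+)$ on uniform models is unaffected when all ties between distinct states are turned into incomparabilities. Then $\varphi$ is equivalent to the result of replacing each $\Box\chi$ by $\chi\wedge\blacksquare\chi$, so it is common. The converse is clear. Thus $\mathcal L(K,N,F)$ is exactly the part of $\mathcal L(K,B^+)$ that *cannot tell indifference from incomparability*.

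## 5 Deciding definability

In this section, all models are again uniform and locally connected. We call a formula *conditionally definable* if it is equivalent to a formula of $\mathcal L(K,B^c)$. Theorem 11 reduces this property to invariance under a single change of one cell.

**Definition 18.** An *echo* is a tree $T$ with an $i$-cell $C$ containing distinct states $u\le u'$ whose $i$-rests are isomorphic. The tree $T^-$ is obtained by deleting the $i$-rest at $u'$, including $u'$. The map $\pi\colon T\to T^-$ sends this rest isomorphically onto the rest at $u$, and fixes all other states.

**Theorem 19.** Over uniform and locally connected models, $\varphi\in\mathcal L(K,B^+,[>])$ is conditionally definable iff, for every echo $T$ and every state $x$ of $T$,
$$T,x\models\varphi\iff T^-,\pi(x)\models\varphi.$$

*Proof.* Total cells with the same profile agree on $\mathcal L(K,B^c)$. Indeed, by induction, each formula defines a union of colours that depends only on the profile. Given an echo, let $u$ and $u'$ share a colour, and give every other state of $C$ a colour of its own. Root $C$ at the state whose rest contains $x$. Applying $\pi$ preserves the profile, so Fact 9.3 gives the direction from left to right.

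For the converse, let $\leadsto$ be the symmetric closure of two operations on total cells:

- moving the root to another state of the same colour;
- deleting a non-root state that lies weakly above another state of its colour.

These operations reduce any cell to one most plausible state of each colour. So they connect any two cells with the same profile.

A deletion move passes from an echo $T$ to $T^-$. A root move passes between two states of an echo with the same image under $\pi$. By assumption, both preserve $\varphi$, and Theorem 11 applies. $\square$

**Theorem 20.** Over uniform and locally connected models, deciding whether a formula of $\mathcal L(K,B^+,[>])$ is conditionally definable is PSPACE-complete if $|G|\ge2$, and coNP-complete if $|G|=1$. The lower bounds already hold for formulas of $\mathcal L(K,B^+)$.

*Proof. Upper bounds.* Let $\varphi$ have depth $d$, and let $\Sigma$ be its set of subformulas. We search for an echo that violates the condition of Theorem 19.

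Label each state $y$ of $T^-$ with the sets $\lambda_0(y),\lambda_1(y)\subseteq\Sigma$ of formulas true at $y$ in $T^-$ and in $T$. If $y$ lies in the rest at $u$, add the set $\lambda_2(y)$ of formulas true in $T$ at its counterpart in the rest at $u'$. Call a labelling of a $j$-cell *coherent* if it obeys the truth clauses for the Boolean connectives and for the operators of agent $j$. Then:

- the labels of each state agree on atoms;
- $C\setminus\{u'\}$ is coherent under $\lambda_0$;
- $C$ is coherent under $\lambda_1$, extended by $\lambda_1(u')=\lambda_2(u)$;
- every other cell of $T^-$ is coherent under each of its two or three labellings.

A violation is a state whose labels disagree on $\varphi$. Its distance from $C$ must be less than $d$, since otherwise the evaluation of $\varphi$ does not involve the cell $C$.

Working outwards from $C$, we can shrink every cell to at most $3|\Sigma|+3$ states. We keep the state through which the cell is entered (in $C$, both $u$ and $u'$), and the state leading to a fixed violation, if there is one. For each labelling and each $\chi\in\Sigma$, we also keep a most plausible state whose label lacks $\chi$, if there is one. By totality, these states refute every box that was false before. So coherence is preserved.

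The algorithm guesses $i$ and a small labelled cell $C$. Then, depth first, it guesses small labelled cells for the remaining agents at every state of $T^-$ at distance less than $2d$ from $C$. It accepts if the four conditions hold and it has met a violation at distance less than $d$. This takes polynomial space, and it accepts whenever a violating echo exists.

Conversely, complete an accepted guess with singleton cells, and attach a copy of the rest at $u$ to $u'$. This gives an echo. By induction on formulas, labels at distance $h$ from $C$ are correct for all members of $\Sigma$ of depth at most $2d-h$. So the violation is a real one.

Savitch's theorem now gives the PSPACE bound. With one agent, only $C$ has to be guessed, which gives the coNP bound.

*Lower bounds.* Validity for $\mathcal L(K)$ over S5 models is PSPACE-complete for at least two agents, and coNP-complete for one [9]. Let $\theta\in\mathcal L(K)$, let $q$ be a fresh atom, and fix an agent $i$. If $\theta$ is valid, then $\theta\vee B_i^+q$ is equivalent to $\top$.

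Otherwise, let $\theta$ fail at a state $w$ of an S5 model with domain $W$. Form a model on $W\times\{0,1,2\}$. Its epistemic relations and old atoms are determined by the first coordinate, its cells are ordered by the second, and $q$ is false exactly where the second coordinate is 1.

The states $(w,0)$ and $(w,2)$ have the same atoms and cells, so they agree on $\mathcal L(K,B^c)$. Both refute $\theta$, and only $(w,0)$ satisfies $B_i^+q$. Hence $\theta\vee B_i^+q$ is conditionally definable iff $\theta$ is valid. $\square$

## 6 Conclusion

We have determined what the languages of safe belief and strict plausibility share on each of Demey's four classes of models. On uniform and locally connected models, they share exactly knowledge and conditional belief, and membership in this fragment can be decided in polynomial space. Admitting a single unranked order makes the common fragment larger, but over all uniform models it is still generated by knowledge and two further operators. On the two classes without uniformity, only knowledge remains.

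Several questions are left open. Theorem 13 bounds the depth of a conditional belief equivalent, but we have not studied how long the shortest equivalent must be. Theorem 20 concerns total cells only. Finally, we have not given an axiomatization of $\mathcal L(K,N,F)$.
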